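# The Bias-Variance Crossover in Tree Embedding Using Negative Sampling: Euclidean vs Hyperbolic

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic space fits trees better than Euclidean space, but it is suspected of overfitting more. The suspicion rests on upper bounds, which give only sufficient data sizes for hyperbolic embedding to win. We prove that the overfitting is real and determine its order.

Consider a tree on $n$ vertices, a fixed dimension $D\ge3$, and a sufficiently large distance threshold and radius. Suppose that at least a constant fraction of the positive pairs are noise, and that the noise-adjusted data size $m$ lies in $[n^{1+\varepsilon},n^{2-\varepsilon}]$. Under the 0-1 or ramp loss, with high probability, *every* hyperbolic empirical risk minimizer has normalized excess risk $\Theta(n\ln n/m)$. For *every* Euclidean minimizer it is at most $3b+O(n/m)$, where $b$ is the Euclidean approximation error. The same holds for $D=2$ if the tree has at most $n^{1-\varepsilon}$ non-leaf vertices.

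Hence, within this range, the better space changes from Euclidean to hyperbolic at $m\asymp n\ln n/b$. For complete trees of fixed arity and $D\ge3$, this happens at $m\asymp n^{3/2}(\ln n)^{1+D/2}$.

## 1 Introduction

Graph embedding assigns a point to each vertex so that distances predict adjacency. It is usually trained by negative sampling [3], which pulls sampled edges together and pushes sampled non-edges apart. Hyperbolic graph embedding (HGE) [4] is attractive for hierarchies because every tree can be represented in the hyperbolic plane [5]. Linear graph embedding (LGE), which here means embedding in Euclidean space, cannot represent every tree in any fixed dimension.

Suzuki et al. [1] asked what this advantage costs on noisy data. Their error bound for empirical risk minimization is exponential in the radius for HGE and polynomial for LGE. They deduced a data size above which HGE beats LGE on a tree, and left open how to tighten it and whether there is a necessary condition. A later paper [2] removed the exponential dependence and lowered the sufficient data size. Its explicit fast rate carries the number of vertex pairs as a factor.

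Neither paper shows that HGE ever loses, and other known results do not suggest that it does. Counting sign patterns, as Alon et al. [6] do for contrastive learning, bounds the VC dimension of both models by $O(nD)$. The separation of Rawal and Vishwanath [7] concerns Lipschitz predictors on a given embedding, and it favors hyperbolic space.

We show that the two models differ *near the true tree*. In Euclidean space, an edge that stays short confines each endpoint to a bounded number of grid cells around the other. Accurate embeddings therefore have little freedom. In hyperbolic space, we construct accurate embeddings in which linearly many vertices can each select one of $n^{\Omega(1)}$ disjoint groups of false neighbors, independently and without losing a true edge. Selecting the groups that the noise favors lowers the empirical risk so much that no minimizer can stay very close to the tree.

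We obtain three results, in fixed dimension and for a sufficiently large threshold and radius.

- We give matching upper and lower bounds on the excess risk of every hyperbolic minimizer, and an upper bound for Euclidean minimizers whose estimation term is smaller by a factor of $\ln n$ (Theorem 1). The lower bound needs a constant fraction of noise, $n^{1+\varepsilon}\le m\le n^{2-\varepsilon}$, and either $D\ge3$ or a tree with few non-leaf vertices.
- Under these conditions, we give a data size that is necessary and sufficient, up to a constant factor, for HGE to beat LGE (Proposition 1).
- We determine the order of the Euclidean approximation error of complete trees of fixed arity or fixed depth, which makes this data size explicit (Proposition 2).

For abstract VC classes, it is known that local complexity governs logarithmic factors in fast rates [8, 9]. Our lower bound follows the usual plan of finding a competitor that beats all near-optimal hypotheses on the sample, as in [10]. We describe hyperbolic graphs by products of vertex weights, an idea from geometric inhomogeneous random graphs [11]; see [12] for the expressive power of hyperbolic ball graphs. The new ingredients are the selection construction and the local bound for Euclidean embeddings.

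## 2 Preliminary

**Notation.** The vertex set is $\mathcal V=\{1,\dots,n\}$. We identify a graph with its set of unordered pairs. The true graph $\mathcal E$ is a tree, and $N:=(n-1)(n-2)/2$ is its number of non-edges. We write $\asymp$ for equality up to constant factors.

### 2.1 Graph embedding

The embedding space is Euclidean space $\mathbb R^D$ or hyperbolic space $\mathbb L^D$ of curvature $-1$. Let $\mathcal B_R$ be the set of embeddings $z=(z_i)_{i\in\mathcal V}$ whose points lie within distance $R$ of the origin. Let $\delta_e$ be the squared distance between the two points of a pair $e$, and put
$$G_z(t):=\{e:\delta_e\le t\}.$$
For a fixed threshold $\theta$, the predicted graph is $G_z(\theta)$. We say that $z$ *realizes $G$ with margin* if $\delta_e\le\theta-1$ for $e\in G$ and $\delta_e\ge\theta+1$ for $e\notin G$. This is condition (24) of [1].

Let $\mathcal G(\mathbb R^D)$ and $\mathcal G(\mathbb L^D)$ be the sets of all graphs $G_z(t)$ in the two spaces, over all $t>0$ and all $z$. Define
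$$\mu(F):=\frac{|F\cap\mathcal E|}{n-1}+\frac{|F\setminus\mathcal E|}{N},\qquad \operatorname{err}(G):=\mu(G\triangle\mathcal E),\qquad b:=\min_{G\in\mathcal G(\mathbb R^D)}\operatorname{err}(G).$$
Thus $\operatorname{err}$ is the false negative rate plus the false positive rate, and $b$ is the Euclidean approximation error.

### 2.2 Data distribution

We use the model of [1, Example 1(a) and Section 4], with noise intensities $r^+,r^-\in[0,1]$ such that $r^+r^-<1$. The distribution $P^+$ is proportional to $1$ on edges and to $r^+$ on non-edges. The distribution $P^-$ is proportional to $r^-$ on edges and to $1$ on non-edges. The data are $M$ independent draws $(e^+,e^-)$ from $P^+\times P^-$. Define
$$\eta:=1-P^+(\mathcal E),\qquad s:=P^+(\mathcal E)-P^-(\mathcal E)\in(0,1],\qquad m:=s^2M.$$
Here $\eta$ is the fraction of positive pairs that are noise. It is bounded away from zero whenever $r^+=\Omega(1/n)$. We call $m$ the *noise-adjusted data size*.

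Both distributions are uniform on the edges and uniform on the non-edges. Hence $P^\pm\le\mu$ and
$$P^+(G)-P^-(G)=s\,(1-\operatorname{err}(G)).\tag{1}$$

### 2.3 Loss function

For $\kappa\in\{0,1\}$, the loss of $z$ on $(e^+,e^-)$ is
$$\int_0^1\Big(\mathbf 1[e^+\notin G_z(\theta-\kappa u)]+\mathbf 1[e^-\in G_z(\theta+\kappa u)]\Big)\,du.\tag{2}$$
For $\kappa=0$ this is the 0-1 loss. For $\kappa=1$ it is the ramp loss $\sigma(\delta_{e^+}-\theta)+\sigma(\theta-\delta_{e^-})$, where $\sigma(x)=\min\{1,\max\{0,x+1\}\}$. All our results hold for both.

### 2.4 Generalization error

Let $\mathcal R(z)$ and $\hat{\mathcal R}(z)$ be the expected and empirical risks, and define the *normalized excess risk*
$$\operatorname{ex}(z):=\frac{\mathcal R(z)-(1-s)}{s}.$$
If $G_1\subset G\subset G_2$, then (1) gives $1-P^+(G_1)+P^-(G_2)\ge1-s+s\operatorname{err}(G)$. Therefore, for either sign,
$$\operatorname{ex}(z)\ge\operatorname{err}(G_z(\theta)),\qquad \operatorname{ex}(z)\ge\int_0^1\operatorname{err}(G_z(\theta\pm\kappa u))\,du.\tag{3}$$
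If $z$ realizes $G$ with margin, then $\operatorname{ex}(z)=\operatorname{err}(G)$. The baseline $1-s$ is the Bayes risk and does not depend on the space, so comparing $\operatorname{ex}$ is the same as comparing $\mathcal R$.

We write $\hat z^{\rm LGE}$ and $\hat z^{\rm HGE}$ for arbitrary minimizers of $\hat{\mathcal R}$ over $\mathcal B_R$ in the two spaces.

## 3 Generalization Bounds for Tree Embedding

### 3.1 Assumption on the threshold and radius

**Assumption 1.** We have $\theta\ge\theta_0(n,D)$ and $R\ge R_0(n,D,\theta)$, where $\theta_0$ and $R_0$ are the finite quantities given by Lemma 1 in the supplementary materials.

The assumption ensures that certain graphs, including the tree itself in $\mathbb L^D$, can be realized with margin.

### 3.2 Main result: upper and lower bounds for every minimizer

**Theorem 1.** *Fix $D\ge2$ and $\varepsilon\in(0,1/2)$. There are $c,C,n_0>0$, depending only on $D$ and $\varepsilon$, with the following property. For every tree on $n\ge n_0$ vertices and every $M$, under Assumption 1, the following hold for all empirical risk minimizers with probability at least $1-1/n$.*

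*(a) We have $\operatorname{ex}(\hat z^{\rm LGE})\ge b$. If $n^{1+\varepsilon}\le m\le n^2$, then*
$$\operatorname{ex}(\hat z^{\rm LGE})\le3b+C\,\frac nm.$$

*(b) We have*
$$\operatorname{ex}(\hat z^{\rm HGE})\le C\,\frac{n\ln n}{m}.$$

*(c) Suppose that $\eta\ge\varepsilon$ and $n^{1+\varepsilon}\le m\le n^{2-\varepsilon}$. Suppose also that $D\ge3$, or that the tree has at most $n^{1-\varepsilon}$ non-leaf vertices. Then*
$$\operatorname{ex}(\hat z^{\rm HGE})\ge c\,\frac{n\ln n}{m}.$$

**Remark 1.** Part (c) holds for each tree separately and for every way of breaking ties. Some noise is necessary for such a statement: if $r^+=r^-=0$, a realization of the tree with margin is itself a minimizer.

**Remark 2.** Part (b) needs only that some embedding in $\mathcal B_R$ realizes the tree with margin. It therefore also holds for the threshold and radius of [1, Lemma 1].

**Remark 3.** Part (c) concerns empirical risk minimization, the procedure analyzed in [1, 2]. It is not a lower bound for all algorithms. Indeed, keep each pair whose positive count exceeds its negative count by at least $Ms/(2n)$. By Bernstein's inequality, this recovers the tree except with probability $n^2e^{-\Omega(m/n)}$. In the range of (c), the data thus identify the tree and the model can realize it, but every hyperbolic minimizer misses it.

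The proof of Theorem 1 is in Supplementary Section B.

## 4 Comparison between LGE and HGE

For a tree with $b>0$, define
$$M^*:=\frac{n\ln n}{s^2\,b}.$$

**Proposition 1.** *In the setting of Theorem 1, with $n_0$ enlarged if necessary, the following hold with probability at least $1-1/n$.*

*(a) If $M>CM^*$, every hyperbolic minimizer has smaller expected risk than every Euclidean minimizer.*

*(b) If $M\le cM^*/4$ and the conditions of Theorem 1(c) hold, every Euclidean minimizer has smaller expected risk than every hyperbolic minimizer. Moreover,*
$$\frac{\operatorname{ex}(\hat z^{\rm HGE})}{\operatorname{ex}(\hat z^{\rm LGE})}\ge\frac{c}{3+C}\min\Big\{\frac{M^*}{M},\ \ln n\Big\}.$$

**Remark 4.** Suppose that $n^{-1+2\varepsilon}\le b\le n^{-\varepsilon}$. Then for large $n$, the data size $M=\lfloor cM^*/4\rfloor$ lies in the range of Theorem 1(c). Under the other conditions of that part, the sufficient data size in [1, Proposition 2] can therefore be lowered to $O(M^*)$, and to no smaller order.

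To make $M^*$ explicit we need $b$. The papers [1, 2] bound it below by counting disjoint stars, which gives at best order $1/n$. For complete trees it is much larger.

**Proposition 2.** *Fix $D\ge2$, and let the tree be the complete $\lambda$-ary tree whose leaves have depth $h$.*

*(a) For fixed $\lambda\ge2$ and $h\to\infty$, we have $b\asymp n^{-1/2}(\ln n)^{-D/2}$.*

*(b) For fixed $h\ge2$ and $\lambda\to\infty$, we have $b\asymp\lambda^{-\lfloor h/2\rfloor}$.*

**Example 1.** Let $\eta$ be bounded away from zero. Both families meet the condition on $b$ in Remark 4 for small $\varepsilon$, and the second has $O(n^{1-1/h})$ non-leaf vertices. The crossover is therefore as follows.

| Complete tree | Dimension | Order of the crossover data size |
|---|---|---|
| fixed arity $\lambda$ | $D\ge3$ | $s^{-2}\,n^{3/2}(\ln n)^{1+D/2}$ |
| fixed depth $h\ge2$ | $D\ge2$ | $s^{-2}\,n^{1+\lfloor h/2\rfloor/h}\ln n$ |

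For instance, take a complete binary tree with $D=3$ and $m\asymp n^{5/4}$. With high probability, every hyperbolic minimizer has $\Omega(\ln n)$ times the excess risk of every Euclidean minimizer, although only hyperbolic space can realize the tree.

## 5 Conclusion

The trade-off anticipated in [1] exists. Under the conditions of Theorem 1(c), hyperbolic embedding removes the bias $b$ and incurs an estimation error of order $n\ln n/m$, while the estimation term for Euclidean embedding is $O(n/m)$. This fixes the order of the data size at which hyperbolic embedding starts to win.

Three limitations remain. We do not know whether the lower bound holds for bounded-degree trees in the hyperbolic plane. We have not shown that the Euclidean term $n/m$ is necessary, although the crossover does not depend on this. Finally, we have not optimized the constants or estimated $\theta_0$, so the results give no numerical threshold for a small tree such as that in [1, Example 4].

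## References

[1] A. Suzuki, A. Nitanda, J. Wang, L. Xu, K. Yamanishi, M. Cavazza. Generalization error bounds for graph embedding using negative sampling: linear vs hyperbolic. NeurIPS, 2021.

[2] A. Suzuki, A. Nitanda, T. Suzuki, J. Wang, F. Tian, K. Yamanishi. Tight and fast generalization error bound of graph embedding in metric space. ICML, 2023.

[3] T. Mikolov, I. Sutskever, K. Chen, G. Corrado, J. Dean. Distributed representations of words and phrases and their compositionality. NeurIPS, 2013.

[4] M. Nickel, D. Kiela. Poincaré embeddings for learning hierarchical representations. NeurIPS, 2017.

[5] R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. Graph Drawing, 2011.

[6] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, G. Yaroslavtsev. Optimal sample complexity of contrastive learning. ICLR, 2024.

[7] D. Rawal, S. Vishwanath. Minimax rates for hyperbolic hierarchical learning. arXiv:2601.20047, 2026.

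[8] P. Massart, É. Nédélec. Risk bounds for statistical learning. Annals of Statistics, 2006.

[9] N. Zhivotovskiy, S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922, 2016.

[10] G. Lecué, S. Mendelson. Sharper lower bounds on the performance of the empirical risk minimization algorithm. Bernoulli, 2010.

[11] K. Bringmann, R. Keusch, J. Lengler. Geometric inhomogeneous random graphs. Theoretical Computer Science, 2019.

[12] T. Bläsius, L. Großkreutz, J.-P. von der Heydt. Hyperbolic sphericity. arXiv:2610.01336, 2026.

[13] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. Annals of Statistics, 1983.

---

# Supplementary Materials

## A Notation

Throughout, $n$ is large in terms of the fixed parameters. In particular, $n^2/3\le N\le n^2/2$. The constants $C_1,C_2,\dots$ depend at most on $D$.

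For a set $F$ of pairs, let $M^+(F)$ and $M^-(F)$ count the positive and negative samples in $F$. For $\bullet=+,-$, put
$$S(F):=M^+(F)-M^-(F),$$
$$Z^\bullet(G):=M^\bullet(G)-M^\bullet(\mathcal E)-M\big(P^\bullet(G)-P^\bullet(\mathcal E)\big).$$
By (1),
$$S(G)-S(\mathcal E)=-Ms\operatorname{err}(G)+Z^+(G)-Z^-(G).\tag{4}$$

We use the upper half-space model of $\mathbb L^D$. There the distance $\Delta$ satisfies
$$\cosh\Delta(x,y)=1+\frac{\|x-y\|^2}{2x_Dy_D}.\tag{5}$$

We use three published facts.

**(F1)** If $p\ge v\ge2$, then $p$ real polynomials of degree at most $g$ in $v$ variables have at most $(50gp/v)^v$ sign patterns [13, Theorem 6.2.1].

**(F2)** Consider a class of sets of VC dimension at most $v$, where $v\ge1$, and $q$ independent samples from $P$. With probability at least $1-e^{-x}$, the number of samples in every set $F$ of the class differs from $qP(F)$ by $O(\sqrt{q(v+x)})$. This is [14, Theorem 8.3.23] combined with McDiarmid's inequality.

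**(F3)** Multinomial counts are negatively associated. Negative association is preserved by negating all the variables, by taking unions of independent families, and by applying increasing functions to disjoint subfamilies. It implies $\mathbb P[Y_j<y\text{ for all }j]\le\prod_j\mathbb P[Y_j<y]$ [15].

## B Proof of Theorem 1

We state five lemmas, derive the theorem from them, and then prove them.

**Definition 1.** A graph $G$ is *$d$-representable* if there are positions $u_i\in\mathbb R^d$ and weights $w_i>0$ such that $\|u_i-u_j\|^2<w_iw_j$ for every pair in $G$, and $\|u_i-u_j\|^2>w_iw_j$ for every other pair.

The inequalities are strict, so the positions can always be made distinct. A $d$-representable graph is also $(d+1)$-representable.

**Lemma 1.** *(i) The $d$-representable graphs are closed under adding a vertex adjacent to all others, under disjoint union, and under gluing two graphs at one vertex. In particular, trees are $1$-representable.*

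*(ii) There are $\theta_0(n,D)\ge2$ and $R_0(n,D,\theta)$ such that the following holds for $\theta\ge\theta_0$ and $R\ge R_0$. Every $(D-1)$-representable graph on $\mathcal V$ is realized with margin by a hyperbolic embedding in $\mathcal B_R$. Every graph in $\mathcal G(\mathbb R^D)$ is realized with margin by a Euclidean embedding in $\mathcal B_R$.*

The next lemma is the selection construction.

**Lemma 2.** *Let $J\ge4$ and $k$ be integers with $J^2\le k$ and $J^2k<n$. Let $d=2$, or let $d=1$ and suppose that the tree has at most $n/J$ non-leaf vertices. Then there exist*

- *a graph $B\supset\mathcal E$ with $|B|\le16kn$,*
- *an index set $X$ with $n/2\le|X|\le2n$, and*
- *sets $O_{x,j}$ of $k$ pairs each, for $x\in X$ and $1\le j\le J$, disjoint from each other and from $B$,*

*such that $G_\phi:=B\cup\bigcup_{x\in X}O_{x,\phi(x)}$ is $d$-representable for every map $\phi:X\to\{1,\dots,J\}$.*

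**Lemma 3.** *Let $\gamma:=\varepsilon^2/40000$. Under the conditions of Theorem 1(c), with probability at least $1-1/(2n)$, some $(D-1)$-representable graph $G$ satisfies*
$$S(G)-S(\mathcal E)\ge\frac{\gamma\, n\ln n}{2s}.$$

**Lemma 4.** *Let $\beta:=2Dn\ln n$ and fix $\alpha>0$. With probability at least $1-4e^{-\beta}$, every $G\in\mathcal G(\mathbb L^D)$ satisfies*
$$|Z^\pm(G)|\le\frac{\alpha e^\alpha}{2}\,Ms\operatorname{err}(G)+\frac{2\beta}{\alpha s}.$$

**Lemma 5.** *Suppose that $n^{1+\varepsilon}\le m\le n^2$. With probability at least $1-e^{-n}$, every $G\in\mathcal G(\mathbb R^D)$ satisfies*
$$|Z^\pm(G)|\le\frac{Ms}{4}\operatorname{err}(G)+\frac{C_1n}{s}.$$

*Proof of Theorem 1.* We begin with the upper bounds. Suppose that, in one of the two spaces, all graphs satisfy
$$|Z^\pm(G)|\le\frac{Ms}4\operatorname{err}(G)+\frac Ks.\tag{6}$$
By (2), up to an additive term that does not depend on $z$, the difference $\hat{\mathcal R}(z)-\mathcal R(z)$ equals
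$$\frac1M\int_0^1\Big(Z^-(G_z(\theta+\kappa u))-Z^+(G_z(\theta-\kappa u))\Big)\,du.$$
By (3) and (6), this expression has absolute value at most $s(\operatorname{ex}(z)/2+2K/m)$. Hence $\hat{\mathcal R}(\hat z)\le\hat{\mathcal R}(z)$ implies
$$\operatorname{ex}(\hat z)\le3\operatorname{ex}(z)+8K/m.\tag{7}$$

(a) The lower bound follows from (3). By Lemma 1, some Euclidean $z\in\mathcal B_R$ has $\operatorname{ex}(z)=b$. Lemma 5 gives (6) with $K=C_1n$, and (7) gives the upper bound.

(b) By Lemma 1, some hyperbolic $z\in\mathcal B_R$ has $\operatorname{ex}(z)=0$. Lemma 4 with $\alpha=1/4$ gives (6) with $K=8\beta$. By (7), $\operatorname{ex}(\hat z^{\rm HGE})\le128Dn\ln n/m$.

(c) Let $G$ be the graph from Lemma 3, and let $z\in\mathcal B_R$ realize it with margin. Let $\hat G$ be the graph predicted by $\hat z^{\rm HGE}$. The loss (2) dominates the 0-1 loss, so
$$1-S(\hat G)/M\le\hat{\mathcal R}(\hat z^{\rm HGE})\le\hat{\mathcal R}(z)=1-S(G)/M.$$
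Now apply (4) and Lemma 4 with $\alpha=32D/\gamma$:
$$\frac{\gamma n\ln n}{2s}\le S(\hat G)-S(\mathcal E)\le\alpha e^\alpha Ms\operatorname{err}(\hat G)+\frac{\gamma n\ln n}{4s}.$$
Together with (3), this gives
$$\operatorname{ex}(\hat z^{\rm HGE})\ge\operatorname{err}(\hat G)\ge\frac{\gamma}{4\alpha e^\alpha}\cdot\frac{n\ln n}{m}.$$
The total failure probability is at most $e^{-n}+8e^{-\beta}+1/(2n)\le1/n$. ∎

*Proof of Lemma 1.* (i) To add a vertex adjacent to all others, give it a large weight. For a disjoint union, translate one representation far from the other.

To glue two graphs at $v$, take distinct positions and transform each representation, for $i\ne v$, by
$$u_i':=\frac{w_v(u_i-u_v)}{\|u_i-u_v\|^2},\qquad w_i':=\frac{w_vw_i}{\|u_i-u_v\|^2}.$$
This inversion preserves the ratios $\|u_i-u_j\|^2/(w_iw_j)$ for $i,j\ne v$. Moreover, $w_i'>1$ if $i$ is adjacent to $v$, and $w_i'<1$ otherwise.

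Translate the two transformed configurations far apart. Then insert $v$ at distance $\rho$ from the origin, with weight $\rho^2$. As $\rho\to\infty$, the ratio for the pair $\{i,v\}$ tends to $1/w_i'$. So a large $\rho$ represents the glued graph. Trees arise by gluing single edges.

(ii) Given a representation in $\mathbb R^{D-1}$ with distinct positions, put $t=\sqrt\theta$ and $z_i=(u_i,w_ie^{-t/2})$. By (5), as $t\to\infty$,
$$\Delta(z_i,z_j)=t+\ln\frac{\|u_i-u_j\|^2}{w_iw_j}+o(1).$$
Thus $\delta_e-\theta$ tends to $-\infty$ for pairs in the graph and to $+\infty$ for all other pairs.

A graph in $\mathcal G(\mathbb R^D)$ has an embedding with $\delta_e\le1$ on its pairs and $\delta_e\ge1+2\zeta$ elsewhere, for some $\zeta>0$. Multiplying squared distances by $\theta/(1+\zeta)$ gives the margin for all large $\theta$.

There are finitely many graphs on $\mathcal V$, so a common $\theta_0$ exists, and for each $\theta\ge\theta_0$ a common $R_0$ exists. ∎

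*Proof of Lemma 2.* We first split the tree. For any integer $1\le q\le n-1$, its edges can be partitioned into subtrees, called *pieces*, with between $q$ and $3q-1$ edges each. The pieces can be ordered so that each one after the first meets the union of the earlier ones in exactly one vertex.

To see this, root the tree. If it has at least $3q$ edges, take a deepest vertex $v$ with at least $q$ edges below it. Each branch below $v$, including its edge to $v$, has at most $q$ edges. Hence some union of these branches has between $q$ and $2q-1$ edges. Make this union the last piece, and recurse on the remaining tree.

If there are $p$ pieces, then $p\le n/q$, and their vertex counts sum to $n-1+p\in[n,2n]$. We construct $B$ and the sets $O_{x,j}$ within each piece. Different pieces share no pair of vertices. By Lemma 1(i), it suffices to check representability piece by piece.

Within a piece we designate some vertices as *hubs*, some as *anchors* and some as *choosers*. The anchors form groups $A_1,\dots,A_J$ of $k$ vertices each. The graph $B$ joins each hub to every other vertex of the piece. For a chooser $x$ we put
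$$O_{x,j}:=\{\{x,a\}:a\in A_j\}.$$
The set $X$ is the disjoint union, over the pieces, of their sets of choosers.

**Case $d=2$.** Take $q=J^2k$, and consider a piece with $\nu$ vertices, so that $q<\nu\le3q$.

We can delete at most $\nu/k\le3J^2\le3k$ vertices so that every remaining component has at most $k$ vertices. Indeed, root the piece, repeatedly delete a deepest vertex whose current subtree has more than $k$ vertices, and set that subtree aside. The deleted vertices are hubs.

Next, collect whole components until they contain at least $Jk$ vertices. Make $Jk$ of these vertices anchors, and make the surplus, fewer than $k$ vertices, hubs. The vertices of all other components are choosers. There are at most $4k$ hubs. Since $J\ge4$, there are at least $\nu-(J+4)k\ge\nu/2$ choosers.

Besides the pairs at hubs, put in $B$ all pairs of anchors and all pairs within each component of choosers. Then $B$ contains every tree edge of the piece, and it is disjoint from the sets $O_{x,j}$. The piece contributes at most
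$$4k\nu+(Jk)^2/2+k\nu/2\le5k\nu$$
pairs to $B$. Summing over the pieces gives the required bounds on $|B|$ and $|X|$.

It remains to represent $G_\phi$ on the piece. Number the components of choosers $i=0,1,\dots$, and set
$$y_i:=10J(\nu+i)\in[y_0,2y_0),\qquad w:=\frac{y_0^2}{2J}.$$
Place the anchors of $A_j$ at $(j,0)$, with weight $w$. Place a chooser $x$ of component $i$ at $(\phi(x),y_i)$, with weight $(y_i^2+\frac12)/w$. This weight lies in $(2J,9J)$. There are four kinds of pairs.

- Two anchors are at distance less than $J<w$, so they are adjacent.
- Two choosers in the same component are at distance less than $J$, so they are adjacent.
- Two choosers in different components are at distance at least $10J$, so they are not adjacent.
- A chooser $x$ of component $i$ and an anchor of $A_j$ have squared distance $y_i^2+(\phi(x)-j)^2$ and weight product $y_i^2+\frac12$. They are adjacent exactly when $j=\phi(x)$.

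All these inequalities are strict. The hubs are added by Lemma 1(i).

**Case $d=1$.** Take $q=4Jk\le J^2k$. In each piece, the hubs are the vertices that are not leaves of the whole tree. If the piece contains at least $Jk$ leaves of the whole tree, make $Jk$ of them anchors and the rest choosers. Otherwise the piece has no anchors or choosers. Besides the pairs at hubs, put in $B$ all pairs within each group $A_j$.

Every tree edge has a hub as an endpoint, so $B\supset\mathcal E$. Each leaf lies in exactly one piece, so the numbers of hubs sum to at most $n/J+p$. Therefore
$$|B|\le3q\Big(\frac nJ+\frac nq\Big)+\frac{pJk^2}2\le12kn+3n+\frac{kn}8\le16kn,$$
$$n\ge|X|\ge n-\frac nJ-pJk\ge\frac n2.$$

After the hubs are removed, the graph $G_\phi$ on a piece is a disjoint union of isolated vertices and graphs of the following form: a clique $A_j$, completely joined to the independent set of choosers that selected $j$. To represent such a graph on the line, put the clique at $0$ with weight $5n^2$, and the choosers at $2,4,6,\dots$ with weight $1$. Lemma 1(i) completes the proof. ∎

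*Proof of Lemma 3.* Set
$$k:=\Big\lfloor\frac{\gamma N\ln n}{m}\Big\rfloor,\qquad J:=\lfloor n^{\varepsilon/3}\rfloor,\qquad L:=\frac{Mk}{N}.$$
The range of $m$ gives $n^\varepsilon\le k\le n^{1-\varepsilon}\ln n$, and hence
$$\tfrac\gamma2\ln n\le s^2L\le\gamma\ln n.\tag{8}$$
So Lemma 2 applies, with $d=2$ if $D\ge3$ and with $d=1$ otherwise. Put $Y_{x,j}:=S(O_{x,j})$.

The set $O_{x,j}$ consists of $k$ non-edges. Thus $Y_{x,j}$ is the difference of independent variables with laws $\operatorname{Bin}(M,p)$ and $\operatorname{Bin}(M,p+sk/N)$, where $p:=\eta k/N\le1/2$. Both have mean at most $L$, because $\eta+s=1-P^-(\mathcal E)\le1$.

We bound the upper tail of $Y_{x,j}$ from below by a change of measure. Let $\mathbb Q$ be the joint law of the two binomials when the first success probability is raised to $p+38sk/N$. Under $\mathbb Q$, the difference has mean $37sL$ and variance at most $40L$. By Chebyshev's inequality and (8),
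$$\mathbb Q[Y_{x,j}\ge36sL]\ge1-\frac{40}{s^2L}\ge\frac12.$$
Bounding the Kullback-Leibler divergence of each trial by its $\chi^2$ divergence gives
$$\operatorname{KL}(\mathbb Q\|\mathbb P)\le M\,\frac{(38sk/N)^2}{p(1-p)}\le\frac{2888\,s^2L}{\eta}\le\frac{\varepsilon}{12}\ln n.$$
By data processing, every event $A$ satisfies $\mathbb Q[A]\ln(1/\mathbb P[A])\le\operatorname{KL}(\mathbb Q\|\mathbb P)+\ln2$. Hence
$$\mathbb P[Y_{x,j}\ge36sL]\ge n^{-\varepsilon/6}/4.$$

The sets $O_{x,j}$ are disjoint, so the variables $Y_{x,j}$ are negatively associated by (F3). For each $x$, it follows that
$$\mathbb P\Big[\max_jY_{x,j}<36sL\Big]\le\exp(-Jn^{-\varepsilon/6}/4)\le\exp(-n^{\varepsilon/6}/8).$$
Except with probability $2n\exp(-n^{\varepsilon/6}/8)$, we can therefore choose $\phi$ such that
$$\sum_{x\in X}Y_{x,\phi(x)}\ge18nsL.$$

The graph $B$ does not depend on the data. The variable $S(B\setminus\mathcal E)$ has mean $-sM|B\setminus\mathcal E|/N\ge-16nsL$ and variance at most $32nL$. By Chebyshev's inequality, it is at least $-17nsL$, except with probability $32/(ns^2L)=O(1/(n\ln n))$.

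The two failure probabilities sum to at most $1/(2n)$. When neither failure occurs, (8) gives
$$S(G_\phi)-S(\mathcal E)=S(B\setminus\mathcal E)+\sum_{x\in X}Y_{x,\phi(x)}\ge nsL\ge\frac{\gamma n\ln n}{2s}.\qquad∎$$

*Proof of Lemma 4.* By (5), a graph in $\mathcal G(\mathbb L^D)$ is determined by the signs of the polynomials $\|z_i-z_j\|^2-\tau z_{i,D}z_{j,D}$, where $\tau=2(\cosh\sqrt t-1)$. These have degree 3 in the $nD+1$ variables $(z,\tau)$. By (F1),
$$|\mathcal G(\mathbb L^D)|\le(38n)^{nD+1}\le e^\beta.$$

For a fixed $G$, the variable $Z^\bullet(G)$ is the centered sum of $M$ independent copies of $\xi=\mathbf 1_G(e^\bullet)-\mathbf 1_{\mathcal E}(e^\bullet)$. We have $|\xi|\le1$ and $\mathbb E\xi^2\le\operatorname{err}(G)$. Hence, for $a>0$,
$$\ln\mathbb E\,e^{\pm aZ^\bullet(G)}\le M\operatorname{err}(G)(e^a-1-a)\le M\operatorname{err}(G)\,a^2e^a/2.$$
Take $a=\alpha s\le\alpha$. By Markov's inequality, each of the four one-sided bounds for $G$ fails with probability at most $e^{-2\beta}$. A union bound over $G$ finishes the proof. ∎

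*Proof of Lemma 5.* We cover the errors of each accurate graph by a small *envelope*, and show that few envelopes are needed.

**Step 1: deviations inside an envelope.** Let $\mathcal F$ be a class of subsets of a set $W$, of VC dimension at most $v$, and let $P^\bullet(W)\le\omega$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|M^\bullet(W)-MP^\bullet(W)|=O(\sqrt{M\omega x}+x).$$
In that case $M^\bullet(W)=O(M\omega+x)$. Given $M^\bullet(W)$, the samples in $W$ are independent with law $P^\bullet(\cdot\mid W)$, so (F2) applies to them. Thus, with probability at least $1-3e^{-x}$,
$$\sup_{F\in\mathcal F}|M^\bullet(F)-MP^\bullet(F)|=O\Big(\sqrt{M\omega(v+x)}+v+x\Big).\tag{9}$$

The class $\mathcal G(\mathbb R^D)$ has VC dimension less than $10nD$. Indeed, we may scale the threshold to $1$. Then (F1) allows at most $1000^{nD}<2^{10nD}$ patterns on any $10nD$ pairs.

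**Step 2: envelopes are small.** Fix $\rho\ge1/n$, and let $G=G_z(1)$ satisfy $\operatorname{err}(G)\le\rho$. Partition $\mathbb R^D$ into half-open cubes of side $1/\sqrt D$, and let $g_i\in\mathbb Z^D$ index the cube that contains $z_i$. Define
$$U:=\{\{i,j\}:\|g_i-g_j\|_\infty\le D\},\qquad W:=(U\setminus\mathcal E)\cup(\mathcal E\setminus G).$$
Then $G\subset U$, so $G\triangle\mathcal E\subset W$.

Put $\Lambda:=(2D+1)^D$, and let $n_g$ be the number of vertices in cube $g$. Each cube induces a clique of $G$, so $\sum_gn_g^2\le2|G|+n$. Using $2n_gn_{g'}\le n_g^2+n_{g'}^2$ and $|G|\le n+\rho N$, we obtain
$$|U|\le\frac\Lambda2\sum_gn_g^2\le\Lambda\Big(\rho N+\frac{3n}2\Big)\le6\Lambda\rho N.$$
Therefore $\mu(W)\le7\Lambda\rho$.

**Step 3: envelopes are few.** The forest $\mathcal E\cap G$ is contained in $U$ and has at most $\rho n+1$ components. Add at most $\rho n$ pairs of $U$ to it, to obtain a forest with the same components as $U$. Record the following:

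- the set $\mathcal E\setminus G$, which has at most $2^n$ possibilities;
- the added pairs, which have at most $n^{2\rho n}$ possibilities;
- the difference $g_i-g_j$ along each edge of the enlarged forest, which has at most $\Lambda^n$ possibilities in total.

This record determines $g_i-g_j$ for all $i,j$ in the same component, and $U$ has no pair between different components. So the record determines $U$ and $W$. Hence at most $(2\Lambda)^nn^{2\rho n}$ envelopes $W$ occur at level $\rho$.

**Step 4: the union bound.** For each envelope $W$, apply (9) to the class
$$\{G'\cap W:G'\in\mathcal G(\mathbb R^D)\}\cup\{\mathcal E\cap W\},$$
with $v=10nD$, $\omega=7\Lambda\rho$ and $x=2n+n\ln(2\Lambda)+2\rho n\ln n$. Do this for both signs and for every level $\rho=2^i/n$ with $0\le i\le\lceil\log_2(2n)\rceil$. Each level fails with probability at most $6e^{-2n}$, so the total failure probability is at most $e^{-n}$.

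Now take any $G\in\mathcal G(\mathbb R^D)$. Since $\operatorname{err}(G)\le2$, some level satisfies $\operatorname{err}(G)\le\rho\le2\operatorname{err}(G)+1/n$. The graphs $G$ and $\mathcal E$ agree outside the envelope of $G$. By (9), the AM-GM inequality and $s\le1$,
$$|Z^\pm(G)|\le C_2\big(\sqrt{M\rho x}+x\big)\le\frac{Ms\rho}{16}+\frac{C_3(n+\rho n\ln n)}{s}.$$
Because $m\ge n^{1+\varepsilon}$, we have $C_3\rho n\ln n/s\le Ms\rho/16$. Hence
$$|Z^\pm(G)|\le\frac{Ms}4\operatorname{err}(G)+\frac{Ms}{8n}+\frac{C_3n}s.$$
Finally, $m\le n^2$ gives $Ms/n\le n/s$. ∎

## C Proof of Proposition 1

We work on the event of Theorem 1. If $M>CM^*$, then
$$\operatorname{ex}(\hat z^{\rm HGE})\le Cb\,M^*/M<b\le\operatorname{ex}(\hat z^{\rm LGE}),$$
which proves (a). Under the conditions of (b),
$$\frac{\operatorname{ex}(\hat z^{\rm HGE})}{\operatorname{ex}(\hat z^{\rm LGE})}\ge\frac{cn\ln n/m}{3b+Cn/m}=\frac{c}{3M/M^*+C/\ln n}.$$
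This gives the stated bound on the ratio. The ratio exceeds $1$ when $M\le cM^*/4$ and $\ln n>4C/c$. ∎

## D Proof of Proposition 2

We have $\lambda^h\le n\le2\lambda^h$. Implied constants may depend on $D$ and on whichever of $\lambda,h$ is fixed.

**Lower bounds.** Let $G=G_z(1)\in\mathcal G(\mathbb R^D)$ and $f:=|\mathcal E\setminus G|$. Use the cubes from the proof of Lemma 5. If some $\nu$ vertices lie in at most $q$ cubes, then $|G|\ge(\nu^2/q-\nu)/2$ by the Cauchy-Schwarz inequality. Hence
$$\operatorname{err}(G)\ge\frac fn+\frac{\nu^2}{qn^2}-\frac5n.\tag{10}$$
Each component of $\mathcal E\cap G$ lies in a ball of radius $2h$, so it meets at most $(C_4h)^D$ cubes.

For (a), take $\nu=n$ and $q=(f+1)(C_4h)^D$ in (10). The AM-GM inequality gives
$$\operatorname{err}(G)\ge2\big(n(C_4h)^D\big)^{-1/2}-6/n.$$
This has the required order, since $h\asymp\ln n$.

For (b), put $j=\lfloor h/2\rfloor$. If $f\ge\lambda^{j+1}/2$, then $\operatorname{err}(G)\ge\lambda^{j+1-h}/4\ge\lambda^{-j}/4$. Suppose instead that $f<\lambda^{j+1}/2$. A missing edge separates at most $\lambda^{h-j-1}$ leaves from their ancestor at depth $j$. So at least $\lambda^h/2\ge n/4$ leaves remain connected to one of these $\lambda^j$ ancestors. Now (10) with $q=\lambda^j(C_4h)^D$ gives $\operatorname{err}(G)=\Omega(\lambda^{-j})$.

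**Upper bounds.** For an integer $\ell<h$, call the subtrees rooted at depth $h-\ell$ *blocks*. We embed each block with all its edges of length at most $1$. We then place the blocks, and the vertices outside them, far from each other. At threshold $1$, the false negative rate is $O(\lambda^{-\ell})$.

For (b), take $\ell=\lfloor h/2\rfloor$ and collapse each block to a point. The false positive rate is $O(\lambda^{\ell-h})=O(\lambda^{-\ell})$, as required.

For (a), take $\ell=2j$, where $\lambda^{2j}\asymp(nh^D)^{1/2}$. Then $j\asymp h$, and $2j<h$ for large $h$. Within a block, measure depth from its root, and put all vertices of depth at most $j$ at the block's origin. Give each vertex of depth $j$ an independent vector $\xi$, uniform in the unit ball, and put its descendants of depth $j+i$ at $i\xi$. Every edge of the block then has length at most $1$.

Pick two vertices of the block independently and uniformly. Except with probability $O(\lambda^{-j/2})$, the first has depth at least $3j/2$ and the two have no common ancestor at depth $j$. In that case, the first position is uniform in a ball of radius at least $j/2$ and is independent of the second. The two vertices are then adjacent with probability at most $(2/j)^D$.

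Hence some choice of the vectors produces $O(\lambda^{4j}j^{-D})$ adjacent pairs in each of the $\lambda^{h-2j}$ blocks. It follows that
$$b=O\Big(\lambda^{-2j}+\frac{\lambda^{2j}}{nh^D}\Big)=O\big((nh^D)^{-1/2}\big).\qquad∎$$
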